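# The sensing cost of sampling from invariant measures of stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amortized samplers observe the coefficients of an SDE along Lagrangian probes in place of a grid. We ask how much of the grid such probes can skip, and whether it matters what drives them. We consider uniformly elliptic coefficients interpolated from $n^d$ grid values, for which the mixing time is bounded independently of $n$. In dimension $d\ge3$, probes that are not steered by the diffusion coefficient need $n^{d-\theta}$ readings to reach a fixed Wasserstein accuracy, and every sampler, however adaptive, needs $n^{2-\theta}$. Here $\theta>0$ is arbitrary and the ellipticity depends on $\theta$. Both exponents are sharp: the full grid attains the first, and probes driven by the SDE itself attain the second. In dimension $d\le2$, polylogarithmically many short Brownian probes suffice. The lower bounds come from a driftless diffusion whose invariant measure evaluates a Boolean formula of arbitrary depth, with ellipticity independent of the depth.

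## 1 Introduction

Stationary averages of a stochastic differential equation (SDE)
$$dX=b(X)\,dt+\sigma(X)\,dW \tag{1.1}$$
are usually computed by following a trajectory until it equilibrates. An amortized sampler tries to avoid this. It is trained once on a family of pairs $a=(b,\sigma)$, and then predicts the invariant measure $\mu_a$ from a few evaluations of a new pair.

Guo, Li and Zhang [1] collect these evaluations along random probe trajectories, because a grid is infeasible in high dimension. Their probes may be driven by Brownian motion, by a proxy with constant diffusion, or by (1.1) itself, and they argue that sensing is far cheaper than simulation. Their expressivity theorem asks the probes to form a fine net, which they suspect overestimates the cost.

This suggests a question. Suppose the coefficients are specified on a grid with $n^d$ nodes, as in the low-dimensional experiments of [1]. *How much of the grid can the sensors skip, and does it matter what drives them?*

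Let us review the closest work. Complexity results for elliptic and parabolic problems fix a smoothness class and let the accuracy tend to zero [2, 3]. Independent random points are known to be optimal for many approximation problems [4]. Estimation of $\mu_a$ from an observed trajectory is studied in [5], where the sensing rule is given.

We instead fix the accuracy and let the resolution grow, which leads to nondivergence operators with rough coefficients. In the plane these have a stable $L^2$ theory [6]. In dimension three, Nadirashvili [7] and Safonov [8] showed that smooth approximations of one measurable coefficient can have different limits, and Le, Sun and Tran [9] recently disproved the interior $W^{1,1}$ estimate. These examples exhibit instability but do not count evaluations. To our knowledge, no polynomial lower bound for adaptive randomized sensing was known in this regime.

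Our approach is to make the diffusion compute, using ingredients with known origins:
- The radial lens is the operator of Gilbarg and Serrin [10].
- Screening by many small traps is the "crushed ice" effect [11].
- Thin fibers that produce jumps appear in high-contrast homogenization [12].
- Restoring the signal at every gate is von Neumann's idea [13].
- The hard Boolean function is the tree studied by Saks and Wigderson [14] and Santha [15].

The main contributions of this work are as follows.

- For $d\ge3$ we build a NOR gate from a diffusion matrix. It has nearly $M^2$ inputs at a scale ratio of nearly $M$, and it can be nested indefinitely without loss of ellipticity.
- We deduce that every sampler needs $n^{2-\theta}$ readings. Running (1.1) takes $O(n^2)$ readings, so no training or sensor design improves the exponent of plain simulation uniformly over elliptic classes.
- We show that Brownian probes and constant diffusion proxies need $n^{d-\theta}$ readings, essentially the whole grid. For $d\le2$ they need only $(\log n)^{O(1)}$.

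Section 2 gives the setting and Section 3 constructs the gate. Section 4 contains the lower bounds and Section 5 the upper bounds. All proofs are in Appendix A.

## 2 Problem Setting

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For $\nu\in(0,1)$, let $K_n(\nu)$ be the set of continuous pairs $a=(b,\sigma)$ that are multilinear on each cube of the grid $n^{-1}\mathbb Z^d$ and satisfy
$$|b|\le\nu^{-1},\qquad \sigma=\sigma^\top,\qquad \nu I\preceq\sigma\preceq\nu^{-1}I .$$
Let $P_t$ be the semigroup of (1.1). The Krylov–Safonov Harnack inequality [16] gives $\sup P_1f\le C\inf P_2f$ for $f\ge0$, where $C$ depends only on $d$ and the bounds on the ellipticity and the drift. By Doeblin's argument,
$$\|P_tf-\mu_a(f)\|_\infty\le Ce^{-ct}\|f\|_\infty , \tag{2.1}$$
with constants independent of $n$. Slow mixing therefore plays no role below.

**Definition 2.1 (Sampler).** A *sampler with budget $N$* draws a random seed, reads $a$ at no more than $N$ points, and returns a probability measure $\hat\mu$. Each point, and the output, is a measurable function of the seed and the preceding readings. The sampler is *exploratory* if the points do not depend on the values read for $\sigma$.

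Computation and training are free in this model. The architecture of [1], with any weights and $m$ probes of $L$ steps, has budget $m(L+1)$. It is exploratory when the probes follow Brownian motion or $dX=b(X)\,dt+\bar\sigma\,dW$.

As in [1], the *population error* under a prior $\pi$ is $\mathbb E_{a\sim\pi}\mathbb E\,W_2(\hat\mu,\mu_a)$. Our lower bounds concern this error, while our upper bounds hold for each $a$.

## 3 A diffusion that evaluates Boolean formulas

In this section $d\ge3$. We write $x=(x',x_d)$, and $B_s(v)$ is the open ball, with $B_s=B_s(0)$.

The basic object is a trap surrounded by a shell of smaller traps. A particle caught by a small trap is thrown out of the shell along a thin wire. The large trap can thus be reached only if all the small ones are inactive, which is the NOR rule.

### 3.1 Parameters and three hitting estimates

Fix $\alpha\in(0,1)$ and $\gamma>1$. For a large integer $M$ put
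$$\beta=d-2+\alpha,\quad P=\lfloor M^{2/(d+2\alpha)}\rfloor,\quad F=P^d,\quad r=M^{-\gamma},\quad \ell=\frac1{2M},\quad \omega_0=\frac1{4d}.$$
The gate will have $F$ inputs of relative size $r$. The remaining parameters are chosen in the order $\delta,M,\rho,\Gamma,\varepsilon$, and none depends on the depth of nesting.

A *field* is a smooth symmetric matrix function $A$ on $\mathbb R^d$ with $A\succeq\omega_0I$ and $\operatorname{Tr}A\ge1$. Since fields will be interpolated on a grid, we allow small perturbations. An *$\varepsilon$-diffusion* of $A$ solves $dX=\tilde A(X)^{1/2}dW$, stopped on leaving $B_{20}$, where $\tilde A$ is symmetric and Lipschitz with $\|\tilde A-A\|\le\varepsilon$ on $\overline B_{20}$. We take $\varepsilon\le\omega_0/2$. Itô's formula for $|X|^2$ then gives
$$\mathbb E[\text{exit time from }B_{20}]\le800. \tag{3.1}$$
Each lemma below holds for all sufficiently small $\varepsilon$, uniformly over the fields in its statement.

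Fix a smooth nonincreasing $\zeta$ that equals $1$ on $[0,1]$, is positive on $[0,2)$, and vanishes on $[2,\infty)$. For $0<16s_0\le s_1$, the *lens with radii $(s_0,s_1)$* is the field
$$\hat x\otimes\hat x+\omega(|x|)(I-\hat x\otimes\hat x),\qquad \omega(s)=1-(1-\omega_0)\bigl(1-\zeta(s/s_0)\bigr)\zeta(2s/s_1),$$
where $\hat x=x/|x|$. It equals $I$ unless $s_0<|x|<s_1$.

**Lemma 3.1 (Focusing).** There is $c_0=c_0(d)>0$ with the following property. If $A$ agrees with this lens on $s_0/2\le|x|\le3s_1/2$, then an $\varepsilon$-diffusion started at radius $s_1$ reaches radius $s_0/2$ before $3s_1/2$ with probability at least $c_0$.

**Lemma 3.2 (Brownian motion with inclusions).** There is $\delta=\delta(d,\alpha)\in(0,1/8)$ with the following property. Let $v\in M^{-1}\mathbb Z^d$, $\delta/M\le s\le R$ and $B_{2R}(v)\subset B_{20}$. Suppose $A=I$ on $s\le|x-v|\le2R$, except in the balls $B_{\delta/M}(u)$, $u\in M^{-1}\mathbb Z^d$. Then an $\varepsilon$-diffusion started in $s\le|x-v|\le R$ reaches $\overline B_s(v)$ before leaving $B_{2R}(v)$ with probability at least $\frac14(s/R)^\beta$.

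**Lemma 3.3 (Thin sets are missed).** Let $\Sigma\subset\overline B_9$ be a finite union of closed segments, $O$ a neighborhood of $\Sigma$, $A^*$ a field, and $\lambda>0$. There is $\rho_0>0$ such that, for every field $A$ equal to $A^*$ on $O$, an $\varepsilon$-diffusion started on $|x|=10$ comes within $\rho_0$ of $\Sigma$ with probability at most $\lambda$.

### 3.2 Cells and the gate

Let $\rho\le\ell/16$ and $\Gamma>0$. Put
$$Z=\{|x'|\le\rho,\ |x|\le9\},\qquad p=10^{-d}c_0/8 .$$

**Definition 3.1 (Cell).** A *cell* is a field $A\preceq(1+\Gamma)I$ such that $A=I$ outside $B_8$ and $A\preceq I$ on $\{|x'|\le\ell\}$.

- It has *value 1* if every $\varepsilon$-diffusion started on $|x|=10$ hits $\overline B_{\rho/2}$ with probability at least $p$.
- It has *value 0* if every such diffusion hits $Z$ with probability at most $r^3$.

Let $(A_i)$ be $F$ cells, indexed by $i\in(\mathbb Z/P\mathbb Z)^d$. The *sites* are the points of
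$$V=\{v\in M^{-1}\mathbb Z^d:\ 2\le|v|\le4,\ v'\ne0\},$$
and the label $i(v)$ of a site is the class of $Mv$ modulo $P$. Define a field $A^\circ$ as follows.

- In $B_1$ it is the lens with radii $(\rho,1)$.
- In $B_{20r}(v)$, for $v\in V$, it is $A_{i(v)}((x-v)/r)$.
- In $B_{\delta/M}(v)\setminus B_{20r}(v)$ it is the lens with radii $(20r,\delta/M)$ centered at $v$.
- Elsewhere it is $I$.

This makes sense for large $M$ because $\gamma>1$. We now pass one wire through each column of sites. Let $V'=\{v':v\in V\}$. Let $\chi_1:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-6,6]$, and supported in $[-6.5,6.5]$. The *gate* is
$$\mathcal G[(A_i)]=A^\circ+\Gamma\chi\,e_d\otimes e_d,\qquad \chi(x)=\chi_1(x_d)\sum_{v'\in V'}\zeta\Bigl(\frac{2|x'-v'|}{r\rho}\Bigr). \tag{3.2}$$
The added term is supported in the union of the wires,
$$T=\{\operatorname{dist}(x',V')\le r\rho,\ |x_d|\le6.5\}.$$

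**Lemma 3.4 (Ejection).** For $\lambda>0$ there is $\Gamma=\Gamma(d,M,r,\rho,\lambda)$ such that the following holds for all input cells and all $v\in V$. An $\varepsilon$-diffusion of (3.2), started in $\{|x'-v'|\le r\rho,\ |x_d|\le6\}$, reaches $|x'-v'|=r\ell$ before $|x_d|=6$ with probability at most $\lambda$.

**Proposition 3.1 (NOR property).** For every sufficiently large $M$ there are $\rho,\Gamma,\varepsilon$ such that:

1. The field $I$ is a cell of value 0, and the lens with radii $(\rho,1)$ is a cell of value 1.
2. If all the cells $A_i$ have value 0, then $\mathcal G[(A_i)]$ is a cell of value 1.
3. If one of the cells $A_i$ has value 1, then $\mathcal G[(A_i)]$ is a cell of value 0. Moreover, its $\varepsilon$-diffusions started on $|x|=10$ hit $\overline B_\ell$ with probability at most $r^3$.

The number of inputs has a simple meaning. A particle crossing the shell meets about $M^2$ sites, so it can detect one active label among nearly $M^2$.

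## 4 Lower bounds on the sensing cost

Let $f_j:\{0,1\}^{F^j}\to\{0,1\}$ be computed by the complete $F$-ary tree of NOR gates of depth $j$. For an input $\xi$, place the two cells of Proposition 3.1(1) at the leaves and apply $\mathcal G$ at each internal vertex. This gives a cell $A_\xi$ of value $f_j(\xi)$.

A time change makes this value visible in the invariant measure. Let $\varphi(x)=\min\{\operatorname{dist}(x,0),1/5\}$ on $\mathbb T^d$.

**Proposition 4.1 (The invariant measure evaluates the formula).** For sufficiently large $M$ there are $\nu,C_*>0$ with the following property. For all large $n$ there are $j\ge1$, with $n/C_*\le r^{-j}\le n$, and pairs $a_\xi=(0,\sigma_\xi)\in K_n(\nu)$, $\xi\in\{0,1\}^{F^j}$, such that:

(a) $\mu_{a_\xi}(\varphi)\le0.022$ if $f_j(\xi)=1$, and $\mu_{a_\xi}(\varphi)\ge0.198$ if $f_j(\xi)=0$.

(b) For each $x$, the reading $a_\xi(x)$ depends on at most $2^d$ coordinates of $\xi$.

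(c) All the $a_\xi$ agree outside a set of at most $C_*(9M)^{dj}$ grid cubes.

We use the input distributions of [14]. Let $\pi^0_0$ and $\pi^0_1$ be the point masses at $0$ and $1$. Under $\pi_1^j$, the $F$ subtrees of the root are independent with law $\pi_0^{j-1}$. Under $\pi_0^j$, one uniformly chosen subtree has law $\pi_1^{j-1}$ instead. Thus $f_j=k$ under $\pi_k^j$. The next lemma is a weak form of the bounds in [14, 15], and we include its short proof.

**Lemma 4.1.** A randomized algorithm that computes $f_j$ with error probability at most $1/4$ under both $\pi_0^j$ and $\pi_1^j$ makes at least $(F/60)^j$ queries in the worst case.

We can now state the main results.

**Theorem 4.1 (Arbitrary samplers).** Let $d\ge3$ and $\theta>0$. There is $\nu>0$ such that, for all large $n$, some prior on $K_n(\nu)$ has the following property. Every sampler with population error at most $1/100$ has budget
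$$N\ge n^{2-\theta}.$$

**Theorem 4.2 (Exploratory samplers).** Let $d\ge3$ and $\theta>0$. There is $\nu>0$ such that, for all large $n$, some prior on $K_n(\nu)$ has the following property. Every exploratory sampler with population error at most $1/100$ has budget
$$N\ge n^{d-\theta}.$$

The two theorems use the gate in opposite regimes. Taking $\gamma$ near $1$ fits as many independent bits as possible into the grid. Taking $\gamma$ large hides the bits in very few cubes, to which the lenses still lead the true diffusion.

**Remark 4.1.** The torus is used in Proposition 4.1 only to return the particle to the outermost cell in bounded mean time. On $\mathbb R^d$, a fixed smooth drift that vanishes on a large ball and equals $-x$ far away does the same. The resulting coefficients satisfy the ellipticity and Khasminskii conditions of [1].

## 5 Matching upper bounds and the planar case

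Reading all $n^d$ nodes determines $a$, so the exponent in Theorem 4.2 is sharp. The exponent in Theorem 4.1 is attained by probes that follow the target dynamics.

**Proposition 5.1 (Self-driven probes).** For all $d,\nu$ and $\eta>0$, there is a sampler with budget $C(d,\nu,\eta)\,n^2$ and $\sup_{a\in K_n(\nu)}\mathbb E\,W_2(\hat\mu,\mu_a)\le\eta$. It follows trajectories of (1.1) whose number and duration do not depend on $n$.

The restriction $d\ge3$ is also necessary. This follows by sampling the Neumann series of the classical $L^2$ theory [6].

**Proposition 5.2 (Dimensions one and two).** Let $d\le2$. For all $\nu$ and $\eta>0$ there are $L,C$ such that, for large $n$, an exploratory sampler achieves $\sup_{a\in K_n(\nu)}\mathbb E\,W_2(\hat\mu,\mu_a)\le\eta$ using at most $C(\log n)^{2L}$ independent Brownian probes. Each probe is read at $L+1$ random times.

## 6 Conclusion

We have determined the exponents of the sensing cost, in the worst case over the ellipticity. In dimension $d\ge3$ the exponent is $d$ for exploratory probes and $2$ for arbitrary samplers, and the SDE itself is an optimal probe. In dimension $d\le2$ both exponents vanish.

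The hard instances have an unknown, anisotropic diffusion matrix with structure at many scales. They do not conflict with the experiments of [1], where the diffusion is constant whenever $d\ge2$.

Several directions remain open. Our ellipticity constant degenerates as $\theta\to0$, and we do not know the exponents at fixed $\nu$. We count readings only, so Proposition 5.1 says nothing about time discretization. It would also be interesting to find the tradeoff between readings and rounds of adaptivity.

## Appendix A. Proofs of Main Results

### A.1 Hitting estimates

Call a $C^2$ function $w$ a *barrier* for a class of fields on a compact set if $A:D^2w\le-c<0$ there, with $c$ uniform over the class. For small $\varepsilon$ we also have $\tilde A:D^2w\le0$. Then $w(X)$ is a supermartingale while an $\varepsilon$-diffusion stays in that set. We use finitely many barriers, none depending on the input cells, so one $\varepsilon$ serves for all.

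**Proof of Lemma 3.1.** Choose a continuous $g$ with values in $[1/2,d]$, equal to $1/2$ on $[4s_0,s_1/4]$ and to $d$ outside $[2s_0,s_1/2]$. Then $g\ge(d-1)\omega+1/4$. Let
$$f'(s)=\exp\Bigl(-\int_{s_1}^sg(t)\frac{dt}t\Bigr).$$
With $s=|x|$,
$$A:D^2f(|x|)=f''+(d-1)\omega f'/s\le-f'/(4s),$$
so $f(|x|)$ is a barrier.

The part of $[s_0/2,3s_1/2]$ where $g\neq1/2$ has bounded logarithmic length. Hence $f'(s)$ is comparable to $(s/s_1)^{-1/2}$, with constants depending only on $d$. By optional stopping, the probability is at least
$$\frac{f(3s_1/2)-f(s_1)}{f(3s_1/2)-f(s_0/2)}\ge c_0(d).\qquad\square$$

**Proof of Lemma 3.2.** Let $\psi_0$ be the radial solution of $\Delta\psi_0=d\,\zeta(|x|/\delta)$ that vanishes at infinity. Then $D^2\psi_0=I$ on $\overline B_\delta$ and $|\psi_0|\le C\delta^2$. For $|x|\ge2\delta$ it equals $-c\,\delta^d|x|^{2-d}$. Cut it off between radii $1/4$ and $1/2$ to obtain $\psi$, with $\Delta\psi\ge-C\delta^d$. Set
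$$\Phi(x)=|x|^{-\beta}+C_1\sum_{u\in\mathbb Z^d\setminus\{0\}}|u|^{-\beta-2}\psi(x-u).$$

On $B_{1/2}(u)$ we have $|u|/2\le|x|\le3|u|/2$. We can therefore choose $C_1$, independently of $\delta$, so that $D^2\Phi\succ0$ on every $\overline B_\delta(u)$ with $u\ne0$. Since $\Delta|x|^{-\beta}=\alpha\beta|x|^{-\beta-2}$, we can then choose $\delta$ so that
$$\Delta\Phi>0,\qquad 0.9\,|x|^{-\beta}\le\Phi(x)\le1.1\,|x|^{-\beta}\qquad(x\neq0).$$

It follows that $-\Phi(M(x-v))$ is a barrier on the annulus. Outside the inclusions this uses $A=I$, and inside them it uses strict convexity and $\operatorname{Tr}A\ge1$. Since $\beta\ge1$, optional stopping bounds the probability below by
$$\frac{0.9R^{-\beta}-1.1(2R)^{-\beta}}{1.1\,s^{-\beta}}\ge\frac14(s/R)^\beta.\qquad\square$$

**Proof of Lemma 3.3.** Let $g(x,y)\geq0$ be the Green function of the smooth operator $A^*:D^2$ on $B_{30}$. Classically, it is a smooth solution in $x\ne y$ and is at least $c|x-y|^{2-d}$ on compact subsets [17].

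Put $G(x)=\int_\Sigma g(x,y)\,ds(y)$, where $ds$ is arclength. This is a solution off $\Sigma$. Because $d\ge3$, it tends to infinity uniformly as $\operatorname{dist}(x,\Sigma)\to0$.

Take a smooth cutoff $h\ge0$, equal to $1$ near $\Sigma$ and supported in $O\cap B_{10}$. Off $\Sigma$ we have $A:D^2(hG)\le C_2$, with $C_2>0$ independent of $A$. Therefore
$$w=\frac{\lambda}{400C_2}\bigl(hG+C_2(400-|x|^2)\bigr)$$
is a nonnegative barrier on compact subsets of $\overline B_{20}\setminus\Sigma$. It is at most $\lambda$ on $|x|=10$. Choose $\rho_0\in(0,1)$ so that $w\ge1$ within distance $\rho_0$ of $\Sigma$, and apply optional stopping. $\square$

**Proof of Lemma 3.4.** Write $s=|x'-v'|$. On the cylinder $\{s\le r\ell,\ |x_d|\le6\}$ we have $\omega_0I\preceq A^\circ\preceq I$. Inside the input cells this is the last condition in the definition of a cell. Elsewhere $A^\circ$ is a lens or $I$.

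Put $\lambda_1=\lambda/37$ and
$$f_0(s)=\lambda_1+C_3(e^{-kr\rho}-e^{-ks}).$$
Choose $k$ so large that, for $s\ge r\rho/2$,
$$A^\circ:D^2f_0\le\omega_0f_0''+d\,f_0'/s\le0 .$$
Then choose $C_3>0$ so that $f_0(r\ell)\ge1$.

Since $f_0(r\rho)=\lambda_1>0$, multiplying $f_0$ by a cutoff gives a smooth $f\ge0$ with three properties. It vanishes near $0$, it is at most $\lambda_1$ on $[0,r\rho]$, and it equals $f_0$ on $[s_*,r\ell]$ for some $s_*\in(r\rho/2,r\rho)$.

For $w=f(s)+\lambda_1(36-x_d^2)$ and $A=\mathcal G[(A_i)]$,
$$A:D^2w=A^\circ:D^2f-2\lambda_1(A^\circ_{dd}+\Gamma\chi).$$
For $s\ge s_*$ this is at most $-2\lambda_1\omega_0$. For $s\le s_*$ the function $\chi$ has a positive lower bound, so the same estimate holds once $\Gamma$ is large. Thus $w$ is a nonnegative barrier. It is at most $\lambda$ at the starting point and at least $1$ on $s=r\ell$. $\square$

### A.2 The gate

**Proof of Proposition 3.1.** Here $c,C$ depend only on $d,\alpha,\gamma$.

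*Step 1: choice of parameters.* Let
$$\Sigma_0=\{x'=0,\ \ell/2\le|x_d|\le9\},\qquad \Sigma_1=\bigl(V'\times[-6.5,6.5]\bigr)\setminus\bigcup_{v\in V}B_{8.5r}(v).$$
For $\rho\le\ell/16$, the field $\mathcal G[(A_i)]$ is independent of $\rho$, $\Gamma$ and the input cells on a fixed neighborhood of $\Sigma_0$. The same is true of $A^\circ$ near $\Sigma_1$.

Apply Lemma 3.3 with $\lambda=r^3/2$ in these two situations, and also to the field $I$ and the segment $\{x'=0,\ |x_d|\le9\}$. Take $\rho\le\ell/16$ below the three resulting radii. Then take $\Gamma$ from Lemma 3.4 with $\lambda=r^3/60$, and finally choose $\varepsilon$. We will use the inclusions
$$Z\subset\overline B_\ell\cup\{\operatorname{dist}(\cdot,\Sigma_0)\le\rho\},\qquad T\subset\bigcup_{v\in V}(v+rZ)\cup\{\operatorname{dist}(\cdot,\Sigma_1)\le\rho\}. \tag{A.1}$$

The gate is a cell. Indeed, the wires and the balls $B_{\delta/M}(v)$ lie in $B_8\setminus\{|x'|\le\ell\}$, and $A^\circ\preceq I$ on the wires. By the choice of $\rho$, the field $I$ has value 0.

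Let $X$ be an $\varepsilon$-diffusion of the gate, with matrix $\tilde A$. Let $X^\circ$ be the $\varepsilon$-diffusion of $A^\circ$ with matrix $\tilde A-\Gamma\chi\,e_d\otimes e_d$. The two have the same law until they hit $T$.

*Step 2: all inputs have value 0.* Start on $|x|=10$. Apply Lemma 3.2 with $v=0$, $s=1$, $R=10$, and then Lemma 3.1. This shows that $X^\circ$ hits $\overline B_{\rho/2}$ with probability at least $\frac1410^{-\beta}c_0\ge2p$. The same estimate holds for the lens alone, which completes assertion 1.

A *visit* is a passage of $X^\circ$ from $\partial B_{10r}(v)$ to $\partial B_{20r}(v)$ for some site $v$. The field equals $I$ within distance $r$ of the starting point of a visit, so each visit has conditional mean duration at least $cr^2$. By (3.1), the expected number of visits is at most $Cr^{-2}$.

The set $v+rZ$ can be hit only during a visit. By scaling and the value of the input cell, each visit hits it with conditional probability at most $r^3$. By (A.1), $X^\circ$ hits $T$ with probability at most $Cr+r^3/2$, which is less than $p$ for large $M$. Hence $X$ hits $\overline B_{\rho/2}$ with probability at least $p$. This proves assertion 2.

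*Step 3: one active label screens the center.* Suppose $A_i$ has value 1. Put $R=2dP/M$ and $\Lambda=4R$, both of which tend to zero as $M\to\infty$.

Let $\bigl||x|-3\bigr|\le1/2$. Consider the lattice point with label $i$ nearest to $x$, and its two translates by $\pm(P/M)e_1$. All three lie within $R$ of $x$. At most one is on the axis, and at most one is at distance less than $1/M$ from $x$. So there is a site $v$ with label $i$ and $1/M\le|x-v|\le R$.

Apply Lemma 3.2 with $s=\delta/M$, then Lemma 3.1, and then the value of $A_i$. Started at $x$, the process $X^\circ$ hits $\overline B_{r\rho/2}(v)\subset T$ before leaving $B_\Lambda(x)$ with probability at least
$$q=\frac14\Bigl(\frac{\delta}{2dP}\Bigr)^\beta c_0\,p .$$

Now start $X^\circ$ on $|x|=3$. Let $\tau_0=0$, and let $\tau_{k+1}$ be the first time after $\tau_k$ at which it has moved by $\Lambda$. The points $X^\circ_{\tau_k}$ form a martingale with increments bounded by $\Lambda$.

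Put $J=\lceil1/(\Lambda\sqrt q)\rceil$. By the maximal Azuma inequality in each coordinate, one of the first $J$ points is farther than $1/2$ from the start with probability at most $2d\exp(-1/(8dJ\Lambda^2))$. Otherwise the path stays outside $B_2$ until $\tau_J$. By the strong Markov property, the probability that this second alternative occurs and $T$ is missed up to $\tau_J$ is at most $(1-q)^J$.

Finally,
$$\sqrt q/\Lambda\ge cMP^{-(d+\alpha)/2}\ge cM^{\alpha/(d+2\alpha)} .$$
For large $M$, and any start on $|x|=3$, we conclude that
$$\mathbb P(X\text{ hits }\overline B_\ell\text{ before }T)\le C\exp\bigl(-cM^{\alpha/(d+2\alpha)}\bigr)\le r^3/60. \tag{A.2}$$

*Step 4: captured particles are ejected.* Let $u(x)$ be the probability that $X$, started at $x$, hits $\overline B_\ell$. Put $U=\sup_{5\le|x|\le20}u(x)$.

If $x_d\ge6$, optional stopping for the last coordinate shows that $X$ reaches height $5$ before leaving $B_{20}$ with probability at most $14/15$. The case $x_d\le-6$ is symmetric. Hence $u\le\frac{14}{15}U$ on $\{|x_d|\ge6\}$.

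The cylinders in Lemma 3.4 do not meet $\overline B_\ell$, so $u\le\frac{14}{15}U+r^3/60$ on $T$. A path from $|x|\ge5$ to $\overline B_\ell$ crosses $|x|=3$, and (A.2) gives
$$U\le\frac{r^3}{60}+\sup_Tu\le\frac{14}{15}U+\frac{r^3}{30}.$$
Thus $U\le r^3/2$. By (A.1) and the choice of $\rho$, the process started on $|x|=10$ hits $Z$ with probability at most $r^3$. This proves assertion 3. $\square$

### A.3 Lower bounds

**Proof of Proposition 4.1.** We work on $\mathbb R^d/50\mathbb Z^d$, with grid spacing $50/n$, and rescale at the end. Extend $A_\xi$ periodically.

Choose smooth functions $h_0,h_1$ with values in $[0,1]$. The first equals $1$ on $B_{\ell/2}$ and is supported in $B_\ell$. The second equals $1$ on $12\le|x|\le18$ and is supported in $10\le|x|\le20$. Put
$$w=1+M^{5/2}h_0+M^{1/4}h_1 .$$
Let $\sigma_\xi$ be the multilinear interpolant of $(A_\xi/w)^{1/2}$. Interpolation preserves matrix bounds, so $\sigma_\xi$ satisfies the ellipticity condition with $\nu$ independent of $j,n,\xi$.

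The Lipschitz constants of the cells of depth $j$ satisfy $\mathrm{Lip}_j\le C'+\mathrm{Lip}_{j-1}/r$, with $C'$ independent of $j$. They are therefore $O(r^{-j})$. Consequently there is $C''\ge1$ such that $\tilde A=w\sigma_\xi^2$ is within $\varepsilon$ of $A_\xi$ whenever $n\ge C''r^{-j}$. Take the largest such $j$.

The field $A_\xi$ depends on $\xi$ only in the copies of $B_1$ belonging to the leaves. These are at most $(9M)^{dj}$ disjoint balls of radius $r^j=O(1/n)$, and in each of them the field depends on one bit. This gives (b) and (c).

For (a), let $\tilde\mu$ be the invariant measure of the diffusion with matrix $\tilde A$. Then $\mu_{a_\xi}$ is proportional to $w\tilde\mu$. A *cycle* runs from $|x|=10$ to $|x|=20$ and back. Khasminskii's formula [18, Chapter 4] states that, for a suitable initial law on $|x|=10$,
$$\tilde\mu(h)=\frac{\mathbb E\int_0^\tau h(X_t)\,dt}{\mathbb E\,\tau},$$
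where $\tau$ is the duration of a cycle.

In the rest of the proof, constants depend only on $d$. Outside $B_8$ we have $I/2\preceq\tilde A\preceq2I$. Every cycle crosses $|x|=15$, so it spends mean time at least $c$ in $\{h_1=1\}$. The outward part has mean duration at most $800$ by (3.1).

The return also has bounded mean duration. To see this, lift the starting point to $|x|\le25\sqrt d$ and use the subsolution $e^{-k|x|^2}$ with $k=k(d)$ large. It shows that a copy of $\overline B_{10}$ is hit before radius $50\sqrt d$ with probability at least $c$. Each such attempt takes bounded mean time. Thus $c\le\mathbb E\tau\le C$ and $\tilde\mu(h_1)\ge c$.

If $f_j(\xi)=1$, a cycle hits $\overline B_{\rho/2}$ with probability at least $p$. It then stays in $B_{\ell/2}$ for mean time at least $c\ell^2$. So $M^{5/2}\tilde\mu(h_0)\ge cM^{1/2}$, while the other two terms of $w$ contribute at most $1+M^{1/4}$. For large $M$ we obtain $\mu_{a_\xi}(B_1)\ge0.99$.

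If $f_j(\xi)=0$, Proposition 3.1(3) and (3.1) give $\tilde\mu(h_0)\le Cr^3\le CM^{-3}$. Now the term $M^{1/4}h_1$ dominates, and $\mu_{a_\xi}(\{|x|\ge10\})\ge0.99$ for large $M$.

Dividing lengths by $50$ gives (a). $\square$

**Proof of Lemma 4.1.** Let $N_j$ be the least number of queries, so that $N_0=1$. By induction, $\pi_k^j$ is the uniform law on a single orbit of the automorphism group of the tree.

Let $y$ lie in the support of $\pi_0^{j-1}$ or $\pi_1^{j-1}$. Apply a uniformly random automorphism to $y$ and place the result at a uniformly chosen child of the root. Fill the other children independently from $\pi_0^{j-1}$. Run an optimal algorithm for $f_j$ and negate its answer. If it asks for more than $12N_j/F$ bits of $y$, stop and answer $1$.

If $f_{j-1}(y)=1$, the simulated input has law $\pi_0^j$, and the error probability is at most $1/4$. If $f_{j-1}(y)=0$, the simulated input has law $\pi_1^j$ and is independent of the chosen position. The expected number of queries to $y$ is then at most $N_j/F$, so the error probability is at most $1/4+1/12=1/3$.

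The majority of five independent runs errs with probability at most $51/243<1/4$. Hence $N_{j-1}\le60N_j/F$. $\square$

**Proof of Theorem 4.1.** Take $\gamma=1+\alpha$. As $M\to\infty$,
$$\frac{\log(F/60)}{\log(1/r)}\longrightarrow\frac{2d}{(d+2\alpha)(1+\alpha)}.$$
Choose $\alpha$ small and then $M$ large, so that the left side exceeds $2-\theta/2$. Let the prior be the law of $a_\xi$ for $\xi\sim\frac12(\pi_0^j+\pi_1^j)$.

A sampler with population error at most $0.01$ has mean error at most $0.02$ under each $\pi_k^j$. Declare $f_j(\xi)=1$ when $\hat\mu(\varphi)<0.11$. Since $\varphi$ is 1-Lipschitz, Proposition 4.1(a) shows that a wrong answer forces $W_2(\hat\mu,\mu_{a_\xi})\ge0.088$. This has probability at most $0.02/0.088<1/4$.

By Proposition 4.1(b), the sampler can be simulated with $2^dN$ queries to $\xi$. Lemma 4.1 gives
$$2^dN\ge(F/60)^j\ge(n/C_*)^{2-\theta/2},$$
where we may assume $\theta<2$. The theorem follows. $\square$

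**Proof of Theorem 4.2.** Take $\alpha=1/2$ and $\gamma>\max\{1,2d/\theta\}$. For large $M$ we have $(9M)^d\le r^{-\theta/2}$. The set in Proposition 4.1(c) then has at most $S=C_*n^{\theta/2}$ cubes.

The two constant inputs $\xi\equiv0$ and $\xi\equiv1$ give opposite values of $f_j$. Their invariant measures are therefore at $W_2$ distance at least $0.176$. Let the prior choose one of these two pairs with equal probability, and translate it by an independent uniform grid vector.

Both pairs have $b=0$, so the points read by an exploratory sampler depend only on its seed. The probability that one of them falls in the translated exceptional set is at most $NS/n^d$. Otherwise the sampler returns the same measure for both pairs. By the triangle inequality, the population error is at least $0.088\,(1-NS/n^d)$. If it is at most $0.01$, then $N\ge n^d/(2S)$, which exceeds $n^{d-\theta}$ for large $n$. $\square$

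### A.4 Upper bounds

**Proof of Proposition 5.1.** Run $m$ independent solutions of (1.1) up to time $t\geq1$, and return the empirical measure of their endpoints. On the torus, empirical measures converge in mean $W_2$ distance uniformly over the underlying law. Together with (2.1), this gives mean error at most $\eta/2$ for some $m,t$ depending only on $d,\nu,\eta$.

The driving Brownian motions form the seed. Whenever a path first touches a closed grid cube, read its $2^d$ corners. These readings determine $a$ near the current position, so by pathwise uniqueness they determine the path until it touches a new cube.

During a time interval of length $n^{-2}$, a path touches at most $C(1+n\operatorname{osc}X)^d$ cubes, where $\operatorname{osc}X$ is its oscillation on that interval. This quantity has bounded mean by the Burkholder–Davis–Gundy inequality. The expected number of readings is thus at most $Cmtn^2$.

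Stop at a sufficiently large multiple of this number, with an arbitrary output. By Markov's inequality and the bounded diameter of the torus, this adds at most $\eta/2$ to the error. $\square$

**Proof of Proposition 5.2.** Constants here depend on $\nu,\eta$ but not on $n$. By compactness of the space of probability measures on $\mathbb T^d$, it suffices to estimate $\mu_a(h)$ for finitely many fixed Lipschitz functions $h$, to a fixed accuracy and confidence.

*Step 1: reduction to finitely many integrals.* Put $A=\sigma^2$ and $\kappa=\operatorname{Tr}A/|A|^2$, with the Frobenius norm. For $d\le2$,
$$|\kappa A-I|^2=d-\frac{(\operatorname{Tr}A)^2}{|A|^2}\le1-\nu^4 .$$
Multiplying the generator by $\kappa$ gives $\frac12\Delta+\mathcal D$, where
$$\mathcal D=\tfrac12(\kappa A-I):D^2+\kappa b\cdot\nabla .$$
Its invariant measure $\mu'$ satisfies $\mu_a(h)=\mu'(\kappa h)/\mu'(\kappa)$, and $\kappa$ is bounded above and below.

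Let $\mathcal R=(\lambda-\frac12\Delta)^{-1}$. Plancherel's identity gives
$$\|\mathcal D\mathcal R\|_{L^2\to L^2}\le(1-\nu^4)^{1/2}+C\lambda^{-1/2}<1$$
for a fixed large $\lambda$. Therefore the Markov resolvent has the convergent expansion
$$\Pi=\lambda\bigl(\lambda-\tfrac12\Delta-\mathcal D\bigr)^{-1}=\lambda\mathcal R\sum_{k\ge0}(\mathcal D\mathcal R)^k .$$

Estimate (2.1) also applies to this generator. Hence $\int\Pi^kg\,dx\to\mu'(g)$ geometrically, uniformly in $a$ and in $\|g\|_\infty\le1$. Fixing $k$ and truncating the series reduces the problem to a bounded number of integrals
$$\int g_0\,T_1\bigl(g_1\,T_2(\cdots T_lg_l)\bigr)\,dx,\qquad l\le L. \tag{A.3}$$
Here $T_i=\partial^{\mathbf k_i}\mathcal R$ with $|\mathbf k_i|\le2$. Each $g_i(x)$ is a known function of $(x,a(x))$, bounded by $C$ and $Cn$-Lipschitz.

*Step 2: sampling the integrals.* Let $H_t$ be the heat semigroup and $t_0=n^{-4}$. The $T_i$ are bounded on $L^2$ and commute with derivatives, so every inner function in (A.3) has $H^1$ norm at most $Cn$. Replace each $T_i$ by
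$$e^{-\lambda t_0}H_{t_0}T_i=\int_{t_0}^\infty e^{-\lambda t}\,\partial^{\mathbf k_i}H_t\,dt .$$
This changes (A.3) by at most $Cn\sqrt{t_0}=C/n$.

For a standard Gaussian vector $Y$ and the Hermite polynomial $\mathrm{He}_{\mathbf k}$,
$$\partial^{\mathbf k}H_tg(x)=t^{-|\mathbf k|/2}\,\mathbb E\bigl[\mathrm{He}_{\mathbf k}(Y)\,g(x+\sqrt t\,Y)\bigr].$$
Draw $x_0$ uniformly and set $x_i=x_{i-1}+\sqrt{t_i}\,Y_i$. All variables are independent, the $Y_i$ are standard Gaussian, and $t_i$ has density $Q^{-1}e^{-\lambda t}(1+1/t)$ on $[t_0,\infty)$, where $Q\le C\log n$. Then
$$g_0(x_0)\prod_{i=1}^l\frac{Q\,t_i^{-|\mathbf k_i|/2}}{1+1/t_i}\,\mathrm{He}_{\mathbf k_i}(Y_i)\,g_i(x_i)$$
is an unbiased estimator of the modified integral, with second moment at most $C(\log n)^{2L}$. Averaging over $C(\log n)^{2L}$ probes and applying Chebyshev's inequality completes the proof. $\square$

## References

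1. L. Guo, L. Li, J. Zhang. Deep operator learning for efficient sampling from invariant measures of stochastic differential equations. arXiv:2609.11376, 2026.
2. S. Heinrich. The randomized information complexity of elliptic PDE. *J. Complexity* 22, 2006.
3. K. Petras, K. Ritter. On the complexity of parabolic initial-value problems with variable drift. *J. Complexity* 22, 2006.
4. D. Krieg, M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. arXiv:2009.11275.
5. V. Divol, H. Guérin, D.-T. Nguyen, V. C. Tran. Measure estimation on a manifold explored by a diffusion process. arXiv:2410.11777.
6. G. Talenti. Sopra una classe di equazioni ellittiche a coefficienti misurabili. *Ann. Mat. Pura Appl.* 69, 1965.
7. N. Nadirashvili. Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly elliptic operators. *Ann. Scuola Norm. Sup. Pisa* 24, 1997.
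8. M. V. Safonov. Nonuniqueness for second-order elliptic equations with measurable coefficients. *SIAM J. Math. Anal.* 30, 1999.
9. N. Q. Le, Q. Sun, H. V. Tran. Unbounded variation solutions for uniformly elliptic equations in nondivergence form in dimension three. arXiv:2608.13380, 2026.
10. D. Gilbarg, J. Serrin. On isolated singularities of solutions of second order elliptic differential equations. *J. Analyse Math.* 4, 1955/56.
11. J. Rauch, M. Taylor. Potential and scattering theory on wildly perturbed domains. *J. Funct. Anal.* 18, 1975.
12. M. Camar-Eddine, P. Seppecher. Closure of the set of diffusion functionals with respect to the Mosco-convergence. *Math. Models Methods Appl. Sci.* 12, 2002.
13. J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.
14. M. Saks, A. Wigderson. Probabilistic Boolean decision trees and the complexity of evaluating game trees. *FOCS*, 1986.
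15. M. Santha. On the Monte Carlo Boolean decision tree complexity of read-once formulae. *Random Structures Algorithms* 6, 1995.
16. N. V. Krylov, M. V. Safonov. A certain property of solutions of parabolic equations with measurable coefficients. *Math. USSR Izv.* 16, 1981.
17. C. Miranda. *Partial Differential Equations of Elliptic Type*. Springer, 1970.
18. R. Khasminskii. *Stochastic Stability of Differential Equations*, 2nd ed. Springer, 2012.
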